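# A Short Proof of the Oracle Inequality for the Prior LASSO in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The prior LASSO (pLASSO) of Jiang, He and Zhang (2016) fits a sparse generalized linear model to both the observed responses and the responses predicted from earlier studies. Its main guarantee is an oracle inequality for the excess risk. This paper proves that inequality by comparing the criterion at two points and cancelling one factor of a difference of squares. The argument uses no first-order optimality condition, no convexity of the parameter space, and no enlargement of the restricted eigenvalue cone. It gives the full theorem and its corollary, with smaller constants and an explicit probability bound.

**Keywords:** Excess risk; Oracle inequalities; Prior information; Restricted eigenvalue

## 1 INTRODUCTION

A genetic association study is seldom the first on its disease, and earlier findings can help when there are many more markers than subjects. Jiang, He and Zhang (2016), hereafter JHZ, turn such findings into predicted responses and add the corresponding loss to the LASSO criterion of Tibshirani (1996). Xu et al. (2026) extend the method to several sources of information. The result that JHZ call their main result, their Theorem 7, bounds the excess risk of pLASSO by $1+\phi$ times that of any sparse competitor, plus a remainder reflecting the noise and the error in the prior information.

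Two methods are commonly used for inequalities of this kind. The first is that of Bickel et al. (2009, Theorem 6.1), followed by Kwemou (2012) and JHZ; see also van de Geer (2013, Theorem 2.1). It separates two cases at a threshold depending on $\phi$, works in a cone that widens as $\phi\to0$, and tunes a weighted quadratic inequality to absorb the unknown risk.

The second method, due to Koltchinskii et al. (2011), is the shortest previously known to us. It was developed for general losses by van de Geer (2016, Theorem 7.1) and Elsener and van de Geer (2018, Theorem 2.1). It achieves leading constant one, but it needs a convex parameter space, a first-order condition for the nonsmooth criterion, and a curvature bound between the estimator and the competitor.

We show that the theorem of JHZ needs none of these devices. Let $u^2$ and $v^2$ be the excess risks of the estimator and the competitor. If $u>v$, the definition of the estimator gives $u^2-v^2\le w(u+v)$ for an explicit $w$. Hence $u\le v+w$, and squaring gives the theorem.

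The argument closest to ours is that of Belloni and Chernozhukov (2013, Theorem 1) for least squares. They also use a fixed cone and cancel a common factor to bound an unsquared error. Their bound on the root prediction error carries three times the approximation error, so it does not give a leading constant near one. Keeping $u^2-v^2$ intact avoids this loss. The basic inequality, its splitting over the support, and the exponential bound used below are standard (Bickel et al., 2009; Bühlmann and van de Geer, 2011). Reaching the cone by discarding a case in which the conclusion is trivial is also a step of the second method.

## 2 PRIOR LASSO

Let $\mathbb X$ be a fixed $n\times p$ design matrix with rows $\mathbf X_i^T$, where $p\ge2$. The responses $Y_1,\dots,Y_n$ are independent and follow a canonical generalized linear model with true parameter $\beta_0$. The cumulant function $b$ is twice continuously differentiable with $b''>0$, and $\mathbf Y$ has mean $\boldsymbol\mu$, where $\mu_i=b'(\mathbf X_i^T\beta_0)$. For $\mathbf y\in\mathbb R^n$, put

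$$L(\beta;\mathbf y)=\frac1n\sum_{i=1}^n\big[b(\mathbf X_i^T\beta)-y_i\mathbf X_i^T\beta\big].$$

The prior information enters through a vector of predictions $\hat{\mathbf Y}^p$, which may depend on $\mathbf Y$ in any way. For $\lambda>0$ and $\eta\ge0$, the pLASSO criterion is

$$L_{\lambda,\eta}(\beta)=L(\beta;\mathbf Y)+\eta L(\beta;\hat{\mathbf Y}^p)+\lambda\|\beta\|_1. \tag{1}$$

The excess risk $\mathcal E(\beta)=L(\beta;\boldsymbol\mu)-L(\beta_0;\boldsymbol\mu)$ equals

$$\mathcal E(\beta)=\frac1n\sum_{i=1}^n\big[b(\mathbf X_i^T\beta)-b(\mathbf X_i^T\beta_0)-b'(\mathbf X_i^T\beta_0)\,\mathbf X_i^T(\beta-\beta_0)\big]. \tag{2}$$

Write $\varepsilon=\mathbf Y-\boldsymbol\mu$, $\hat\varepsilon^p=\hat{\mathbf Y}^p-\boldsymbol\mu$ and $\mathbf z=n^{-1}\mathbb X^T(\varepsilon+\eta\hat\varepsilon^p)$. Since $L$ is affine in $\mathbf y$,

$$L_{\lambda,\eta}(\beta)=(1+\eta)\mathcal E(\beta)-\mathbf z^T\beta+\lambda\|\beta\|_1+\text{a term free of }\beta. \tag{3}$$

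## 3 THEORETICAL PROPERTIES

Section 3.1 lists the conditions, and Section 3.2 states the inequalities. Complete proofs are in the Appendix.

### 3.1 Regularity Conditions

Let $J(\beta)$ be the support of $\beta$, and let $s=|J(\beta_0)|$. We write $\mathbf h_J$ for the restriction of $\mathbf h$ to the coordinates in $J$, and $\|\mathbf a\|_n=n^{-1/2}\|\mathbf a\|_2$ for $\mathbf a\in\mathbb R^n$. The conditions keep their labels from JHZ.

**Condition RE$(r,c_0)$** (Bickel et al., 2009): We have $\kappa(r,c_0)>0$, where $\kappa(r,c_0)$ is the largest $\kappa$ such that

$$\kappa\|\mathbf h_J\|_2\le\|\mathbb X\mathbf h\|_n\quad\text{whenever } |J|\le r \text{ and } \|\mathbf h_{J^c}\|_1\le c_0\|\mathbf h_J\|_1 .$$

**Condition E:** There are constants $K,M>0$, not depending on $n$, such that $|X_{ij}|\le K$ and $E|\varepsilon_i|^m\le m!\,M^m$ for all $i,j$ and all integers $m\ge2$.

**Condition F:** For a constant $\delta>0$, the parameter space is

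$$\mathbb B_\delta=\{\beta:\ b''\ge2\delta \text{ on the closed interval joining } \mathbf X_i^T\beta_0 \text{ and } \mathbf X_i^T\beta, \text{ for every } i\}.$$

Throughout, $\hat\beta$ is any minimizer of (1) over $\mathbb B_\delta$.

Conditions RE and F are those of JHZ. Their moment bound $E\varepsilon_i^m\le M^m$ implies the one in Condition E, because $E|\varepsilon_i|^m\le(E\varepsilon_i^{2m})^{1/2}$.

### 3.2 Oracle Inequalities

The first result is deterministic and contains the whole idea.

**Theorem 1**—*Assume Conditions RE$(r,3)$ and F, and suppose $\|\mathbf z\|_\infty\le\lambda/2$. Then every $\beta\in\mathbb B_\delta$ with $|J(\beta)|\le r$ satisfies*

$$\sqrt{\mathcal E(\hat\beta)}\le\sqrt{\mathcal E(\beta)}+\frac{3\lambda\sqrt{|J(\beta)|}}{2(1+\eta)\sqrt\delta\,\kappa(r,3)}. \tag{4}$$

To state the probabilistic result, define

$$B=\frac{\|\mathbb X^T\hat\varepsilon^p\|_\infty}{\sqrt n},\qquad \rho=\frac{1}{(1+\eta)^2}\frac{\log p}{n}+\frac{\eta^2}{(1+\eta)^2}\frac{B^2}{n},\qquad C(\phi)=\frac{(2+\phi)^2}{\phi(1+\phi)} .$$

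**Theorem 2** (JHZ, Theorem 7, in finite-sample form)—*Let $\phi>0$ and $1\le r\le p$. Assume Conditions RE$(r,3+4/\phi)$, E and F, and let $n\ge4\log p$. Take $\lambda=An^{-1/2}(\sqrt{\log p}+\eta B)$ with $A\ge2$. Then, with probability at least $1-2p^{\,3-A/(2KM)}$,*

$$\mathcal E(\hat\beta)\le(1+\phi)\inf_{\substack{\beta\in\mathbb B_\delta\\ |J(\beta)|\le r}}\left\{\mathcal E(\beta)+\frac{2C(\phi)A^2}{\delta\,\kappa^2(r,3+4/\phi)}\,|J(\beta)|\,\rho\right\}. \tag{5}$$

*In particular, if $A\ge\max(2,8KM)$, the probability is at least $1-2/p$. Thus (5) holds with probability tending to one when $p\to\infty$ and $\log p=o(n)$.*

Display (32) of JHZ has $1+\eta^2$ in the first denominator of $\rho$, whereas their proof has $(1+\eta)^2$. We prove the latter version, which implies the former. Our proof also shows that Condition RE$(r,3)$ suffices, with $\kappa(r,3)$ in place of $\kappa(r,3+4/\phi)$ and $9/(4\phi)$ in place of $C(\phi)$.

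Taking the true parameter as the competitor gives bounds on prediction and estimation.

**Corollary 1:** *Replace Condition RE$(r,3+4/\phi)$ in Theorem 2 by RE$(s,3)$, and write $\kappa=\kappa(s,3)$. With the same probability,*

$$\mathcal E(\hat\beta)\le\frac{9A^2s\rho}{2\delta\kappa^2},\qquad \|\mathbb X(\hat\beta-\beta_0)\|_n^2\le\frac{9A^2s\rho}{2\delta^2\kappa^2},\qquad \|\hat\beta-\beta_0\|_1^2\le\frac{72A^2s^2\rho}{\delta^2\kappa^4}.$$

Corollary 1 of JHZ has the constants $8$, $8$ and $128$ in place of $9/2$, $9/2$ and $72$.

## 4 DISCUSSION

### 4.1 Summary

The oracle inequality for pLASSO is a weakened square of (4). The parameter $\phi$ enters only in the squaring, so it has no effect on the cone or on the analysis of the estimator. That analysis uses two facts: the criterion is no larger at $\hat\beta$ than at $\beta$, and the excess risk grows at least quadratically away from $\beta_0$.

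### 4.2 Tuning Parameters

The only random event in the proof concerns $\mathbb X^T\varepsilon$. The weight $\eta$ may therefore depend on the data, provided $\lambda$ is tied to it as in Theorem 2. As in JHZ, this choice of $\lambda$ is theoretical, since $B$ involves $\beta_0$.

The requirement $p\to\infty$ belongs to the high-dimensional setting of JHZ, and their probability bound uses it too. It cannot be dropped for a fixed $A$. Consider logistic regression with fixed $p$, orthogonal $\pm1$ columns, $\beta_0=0$, $\eta=0$ and $\delta<1/8$. The right side of (5) is zero. However, $\hat\beta\ne0$, and so $\mathcal E(\hat\beta)>0$, whenever $\|\mathbb X^T\varepsilon\|_\infty>A\sqrt{n\log p}$. This event has a positive limiting probability by the central limit theorem.

### 4.3 Relation to Sharp Oracle Inequalities

The first-order method can be applied to pLASSO after checking that $\mathbb B_\delta$ is convex and that the curvature bound holds between any two of its points. It then gives leading constant one for $\mathcal E$ itself, which is more than (5) asserts.

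Our proof uses strictly less, since Theorem 1 and its proof remain valid when $\mathbb B_\delta$ is replaced by an arbitrary subset. In that generality (4) cannot be improved. Take $n=p=1$, $\mathbb X=1$, $b(\theta)=\theta^2/2$, $\delta=1/2$, $\eta=0$ and $Y=\beta_0-\lambda/2$, where $\beta_0>3\lambda+a$ and $a>0$. For positive arguments, the criterion is a parabola with vertex at $\beta_0-3\lambda/2$. Hence $\hat\beta=\beta_0-3\lambda-a$ minimizes it over the two-point set consisting of $\hat\beta$ and $\beta=\beta_0+a$. Both sides of (4) equal $(a+3\lambda)/\sqrt2$. Moreover, $\mathcal E(\hat\beta)-\mathcal E(\beta)=3\lambda a+9\lambda^2/2$ is unbounded in $a$, so the conclusion of the first-order method fails on such sets.

## 5 APPENDIX

### 5.1 Proof of Theorem 1

Taylor's theorem, applied to each term of (2), gives

$$\mathcal E(\gamma)\ge\delta\,\|\mathbb X(\gamma-\beta_0)\|_n^2\qquad\text{for all }\gamma\in\mathbb B_\delta. \tag{A.1}$$

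Put $u=\mathcal E(\hat\beta)^{1/2}$, $v=\mathcal E(\beta)^{1/2}$, $\mathbf h=\hat\beta-\beta$, $J=J(\beta)$ and $\kappa=\kappa(r,3)$. We have $\mathbf z^T\mathbf h\le\frac\lambda2\|\mathbf h\|_1$. Since $\beta$ vanishes outside $J$, we also have $\|\beta\|_1-\|\hat\beta\|_1\le\|\mathbf h_J\|_1-\|\mathbf h_{J^c}\|_1$. By (3), the inequality $L_{\lambda,\eta}(\hat\beta)\le L_{\lambda,\eta}(\beta)$ therefore yields

$$(1+\eta)(u^2-v^2)\le\mathbf z^T\mathbf h+\lambda\big(\|\beta\|_1-\|\hat\beta\|_1\big)\le\frac\lambda2\big(3\|\mathbf h_J\|_1-\|\mathbf h_{J^c}\|_1\big). \tag{A.2}$$

We may assume $u>v$, as otherwise (4) is trivial. Then (A.2) forces $\|\mathbf h_{J^c}\|_1\le3\|\mathbf h_J\|_1$. The Cauchy–Schwarz inequality and Condition RE$(r,3)$, followed by the triangle inequality and (A.1), give

$$(1+\eta)(u^2-v^2)\le\frac{3\lambda}2\|\mathbf h_J\|_1\le\frac{3\lambda\sqrt{|J|}}{2\kappa}\|\mathbb X\mathbf h\|_n\le\frac{3\lambda\sqrt{|J|}}{2\kappa\sqrt\delta}\,(u+v).$$

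Dividing by $(1+\eta)(u+v)>0$ proves (4). ∎

### 5.2 Proof of Theorem 2

Let $t=\sqrt{(\log p)/n}\le1/2$. Fix $j$ and a sign, and put $\xi_i=\pm X_{ij}\varepsilon_i/(KM)$. These variables are independent and centered, with $E|\xi_i|^m\le m!$ for $m\ge2$. Thus

$$Ee^{t\xi_i}\le1+\sum_{m\ge2}t^m\le1+2t^2\le e^{2t^2}.$$

Apply Markov's inequality to $\exp(t\sum_i\xi_i)$ and sum over the $2p$ choices of $j$ and the sign:

$$P\left(\frac{\|\mathbb X^T\varepsilon\|_\infty}{n}>\frac{At}2\right)\le2p\exp\left(2nt^2-\frac{Ant^2}{2KM}\right)=2p^{\,3-A/(2KM)}. \tag{A.3}$$

Outside this event, $\|\mathbf z\|_\infty\le At/2+\eta B/\sqrt n\le\lambda/2$, because $A\ge2$. Also $\kappa(r,3)\ge\kappa(r,3+4/\phi)>0$, so Theorem 1 applies. Square (4), using $(v+w)^2\le(1+\phi)(v^2+w^2/\phi)$ and $\lambda^2/(1+\eta)^2\le2A^2\rho$. For every $\beta\in\mathbb B_\delta$ with $|J(\beta)|\le r$, this gives

$$\mathcal E(\hat\beta)\le(1+\phi)\left\{\mathcal E(\beta)+\frac9{4\phi}\cdot\frac{2A^2}{\delta\,\kappa^2(r,3)}\,|J(\beta)|\,\rho\right\}.$$

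Since $(2+\phi)^2\ge4(1+\phi)$, we have $C(\phi)\ge4/\phi>9/(4\phi)$, and (5) follows. ∎

### 5.3 Proof of Corollary 1

Work outside the event in (A.3). Because $\hat\beta\in\mathbb B_\delta$, we have $b''(\mathbf X_i^T\beta_0)\ge2\delta$ for all $i$, so $\beta_0\in\mathbb B_\delta$. Squaring (4) with $\beta=\beta_0$ and $r=s$, and using $\lambda^2/(1+\eta)^2\le2A^2\rho$, gives the first bound. The second follows from (A.1).

For the third, (A.2) with $v=0$ shows that $\mathbf h=\hat\beta-\beta_0$ satisfies $\|\mathbf h_{J^c}\|_1\le3\|\mathbf h_J\|_1$, where $J=J(\beta_0)$. Hence

$$\|\mathbf h\|_1^2\le16\|\mathbf h_J\|_1^2\le\frac{16s}{\kappa^2}\|\mathbb X\mathbf h\|_n^2,$$

and the second bound completes the proof. ∎
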